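# Separable Preferences for Multicast Session Splitting: A Three-Scale Invariance Theorem and a Local Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimization-based congestion control needs a way to weigh multicast sessions of different sizes. Shapiro, Towsley and Kurose showed that if aggregate utility is a weighted sum of session utilities, and its ranking of the ways to split a session survives every linear change of utility scale, then the weights are proportional to the numbers of receivers. We drop the weighted sum and consider all complete, transitive preferences over session sizes and utilities that are separable across sessions. Fix a number $R\ge3$ of receivers. Suppose that such a preference is Pareto efficient, lets splitting decisions respond to utility, and survives just two changes of scale that do not commute. We show that, apart from ties, it follows the total, the minimum or the maximum of the receivers' utilities. No family of commuting changes forces this conclusion. We then classify the preferences locally, ties included. For Borel measurable preferences that survive all changes of scale, and for $R$ large in terms of $n$, the possible rankings of changes affecting $n$ receivers are exactly an explicit family of finite lexicographic rules.

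## 1 Introduction

A network that carries both multicast and unicast traffic must decide how much a session with many receivers should count. In optimization-based congestion control, this decision is part of the definition of aggregate utility, and it determines how bandwidth is shared. Shapiro, Towsley and Kurose [1] proposed to settle it with an axiom. Utility, like temperature, can be reported on many scales, and the decision to split a session should not depend on the scale. They proved that a weighted sum of session utilities has this property only if each weight is proportional to the number of receivers.

That theorem selects one member of a small family of formulas. It leaves open whether a nonlinear or lexicographic objective could be invariant while treating session size differently, and how much invariance is needed to exclude such objectives. These questions matter because the receiver-oriented sum is unfair to unicast traffic.

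In this paper we assume no formula. We require only that the network's preference be a complete and transitive ranking of session sizes and utilities, and that it be *separable*: sessions untouched by a change have no influence on whether the change is an improvement.

Our first result concerns any fixed number $R\ge3$ of receivers. Suppose that the preference is Pareto efficient and that its splitting decisions respond to utility. If it gives the same answers on three scales, related as Celsius, Fahrenheit and Kelvin are, then apart from ties it follows the receiver-oriented sum, the worst-off receiver or the best-off receiver. No continuity or measurability is needed. A set of scale changes forces this conclusion exactly when two of its members fail to commute, so two scales are never enough.

Our second result describes the ties as well, and needs neither Pareto efficiency nor responsiveness. It assumes Borel measurability and invariance under all changes of scale. When $R$ is large in terms of $n$, we find every possible ranking of the changes that affect $n$ receivers. Each is a finite sequence of comparisons of two simple kinds, subject to one rule about their order.

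Section 2 reviews earlier work, and Section 3 formulates the problem. The two results are proved in Sections 4 and 5. Section 6 draws the consequences for unicast fairness, and Section 7 concludes. An appendix gives counterexamples showing the role of our assumptions.

## 2 Background and Related Work

Following Kelly [2] and Low and Lapsley [3], rates are chosen to maximize aggregate utility subject to link capacities. In the session-splitting problem of [1], a receiver set is partitioned into single-rate sessions. If session $i$ has $r_i$ receivers and rate $x_i$, the partition is given the value

$$\sum_i f(r_i)\,u(x_i), \tag{1}$$

where $u$ is a base utility function and $f$ is a scaling function. Theorem 1 of [1] says that the ranking defined by (1) is unaffected by all substitutions $u\mapsto\alpha u+\beta$, $\alpha>0$, exactly when $f(r)=\kappa r$.

Other work in networking also starts from a functional form. Legout, Nonnenmacher and Biersack [4] compare particular receiver-dependent allocation policies. Borst, Walton and Zwart [5] assume an additive, differentiable objective and characterize weighted $\alpha$-fairness by invariance under rescaling of bandwidth.

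The closest results that assume no formula come from social choice theory, surveyed in [6]. In our terms they treat unicast sessions only. Deschamps and Gevers [7] consider anonymous, strongly Paretian, separable orderings for at least three individuals that are invariant under all common changes of scale. They show that such an ordering is leximin, is leximax, or agrees with the sum whenever sums differ. Maskin [8] obtains the sum itself by assuming continuity. Blackorby, Bossert and Donaldson [9] study invariance when the population varies.

Our Theorem 1 extends the trichotomy of [7] to sessions that can be split, and it replaces the full group of scale changes by two of its elements. Our Theorem 2 addresses what that trichotomy leaves undetermined, namely the ranking of outcomes with equal sums.

Several of our tools are classical. Comparing intervals of utility comes from difference measurement [10], and passing from two-person priority to maximin is due to Hammond [11]. Lexicographic representation of preferences without continuity goes back to Hausner [12]. Lemma 3 uses linear inequalities in the manner of Scott [13]. Steinhaus's theorem and the derivations used in the appendix are standard in the theory of functional equations [14].

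## 3 Problem Formulation

### 3.1 Outcomes of Session Splitting

We describe a session by a pair $(r,t)$, where $r\ge1$ is its number of receivers and $t=u(x)\in\mathbb R$ is its utility *level*. An *outcome* is a finite multiset of sessions, $P=\{(r_i,t_i)\}$, and it has $\sum_i r_i$ receivers. We write $P+Q$ for the multiset union. A *unicast* outcome has all $r_i=1$, and we list only its levels.

Fix $R$. A *social preference relation* (SPR) is a complete and transitive relation $\succeq$ on the outcomes with $R$ receivers, with strict part $\succ$. Like formula (1), it is meant to serve in every network, so it ranks all such outcomes.

### 3.2 Axioms

A *change of scale* is a map $g(t)=\alpha t+\beta$ with $\alpha>0$. It is a *shift* if $\alpha=1$. The outcome $gP$ is obtained by applying $g$ to every level of $P$. Let $G$ be a set of changes of scale.

**Axiom 1 (Invariance under $G$)** *For every $g\in G$, we have $P\succeq Q\iff gP\succeq gQ$.*

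**Axiom 2 (Separability)** *If $Z$ and $Z'$ have equally many receivers, then $P+Z\succeq Q+Z\iff P+Z'\succeq Q+Z'$.*

By Axiom 2, the SPR *induces* a relation on outcomes with $n\le R$ receivers: pad both outcomes with the same sessions and compare. We denote these relations by $\succeq$ too. They inherit Axiom 1, and

$$P\succeq Q\iff P+Z\succeq Q+Z \tag{2}$$

as long as no outcome has more than $R$ receivers.

We will refer to four further properties.

- **Pareto efficient:** Raising the level of one session gives a strictly preferred outcome.
- **Responsive:** For each $2\le r\le R$, a single session of size $r$ is weakly preferred to $r$ unicast sessions for some choice of levels, and the reverse holds for some choice of levels.
- **Measurable:** For fixed session sizes in $P$ and $Q$, the set of level vectors for which $P\succeq Q$ is Borel.
- **Continuous:** These sets are closed.

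For every positive $f$, formula (1) satisfies Axiom 2 and all four properties.

## 4 Invariance on Three Scales

Consider the three functions

$$W_{\rm sum}(P)=\sum_i r_it_i,\qquad W_{\min}(P)=\min_i t_i,\qquad W_{\max}(P)=\max_i t_i. \tag{3}$$

The first is the receiver-oriented utility of [1]. We say that a separable SPR *follows* $W$ if $W(P)>W(Q)$ implies $P\succ Q$ for all outcomes with the same number $n\le R$ of receivers.

Suppose that two members of $G$ do not commute. Axiom 1 extends to the group generated by $G$, so we may take $G$ to be that group. The commutator of the two members is a nonzero shift. At least one of them has slope different from 1, so $G$ contains maps of arbitrarily small slope. Conjugating the shift by these maps gives arbitrarily small nonzero shifts. Hence the shifts in $G$ are dense.

### 4.1 The Unicast Case

**Lemma 1** *Let $R\ge3$. Suppose that a complete, transitive, Pareto efficient relation on unicast outcomes satisfies Axioms 1 and 2, and that two members of $G$ do not commute. Then it follows one of the functions (3).*

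**Proof:** For intervals of positive length, write $[x,y]\succeq[x',y']$ when $\{y,x'\}\succeq\{x,y'\}$. This relation is complete and invariant under $G$. By Pareto efficiency, an interval is strictly preferred to each of its proper subintervals.

The relation is transitive. If $[x,y]\succeq[x',y']\succeq[x'',y'']$, then

$$\{y,x',x''\}\succeq\{x,y',x''\}\succeq\{x,x',y''\},$$

and we cancel $x'$.

Comparisons can also be concatenated. If $[x,y]\succeq[x',y']$ and $[y,w]\succeq[y',w']$, then

$$\{w,y',x'\}\succeq\{y,w',x'\}\succeq\{x,y',w'\},$$

and cancelling $y'$ gives $[x,w]\succeq[x',w']$.

Suppose first that a longer interval is always strictly preferred to a shorter one. Then every change of two levels that raises their sum is a strict improvement. Let $s,t\in\mathbb R^n$, $n\ge2$, with $\sum s_i>\sum t_i$. We pass from $t$ to $s$ in $n-1$ steps. Step $i$ sets coordinate $i$ to $s_i$ and adjusts coordinate $n$ so that the sum rises by $1/(n-1)$ of the total gap. Thus the relation follows $W_{\rm sum}$.

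Otherwise $A\succeq A'$ for some interval $A$ shorter than $A'$. Take a sufficiently small shift $a>0$ in $G$. By enlarging $A$, shrinking $A'$ and shifting both, we may assume that

$$A=[0,pa],\qquad A'=[d,d+qa],$$

where $0<p<q$ are integers and $d\in a\mathbb Z$.

Assume for now that $[0,a]\succeq[a,2a]$. By shifting and concatenating, every interval with endpoints in $a\mathbb Z$ is weakly preferred to its translates by positive multiples of $a$. Therefore $A+ipa\succeq A'+ipa\succeq A'+iqa$ for all integers $i\ge0$. Concatenation gives

$$[0,Npa]\succeq[d,d+Nqa]\qquad(N\ge1). \tag{4}$$

Put $\omega=q/p>1$. We claim that

$$[x,y]\succ[x',y']\quad\text{whenever}\quad x<x'<y'<x+\omega(y-x). \tag{5}$$

Choose maps $g\in G$ whose slopes tend to 0 and for which $g(0)$ tends to $x$ from above. For each, let $N$ be the largest integer with $g(Npa)\le y$. Then $g(d)\to x$ and $g(d+Nqa)\to x+\omega(y-x)$. Eventually the image of the left side of (4) lies properly inside $[x,y]$, while the image of the right side contains $[x',y']$. This proves (5).

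By (5), we can multiply the length of an interval by $(1+\omega)/2$, move its left endpoint to the right by an arbitrarily small amount, and obtain a strictly worse interval. Repeating this step shows that

$$[x,y]\succ[x',y']\quad\text{whenever }x<x'. \tag{6}$$

Now let $t_1=\min t<c<\min s$. Starting from $t$, raise all coordinates but the first so that they exceed $c$. Then lower them to $c$ one at a time, each time raising the first coordinate slightly while keeping it below $c$. By (6), each of these steps is an improvement. The final outcome is Pareto dominated by $s$. Hence the relation follows $W_{\min}$.

If instead $[a,2a]\succ[0,a]$, apply this argument to the relation defined by $P\succeq'Q\iff -Q\succeq-P$, where the minus sign negates all levels. This reflects the ranking of intervals. We find that $\succeq'$ follows $W_{\min}$, so $\succeq$ follows $W_{\max}$. □

### 4.2 Generalization to Multicast

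**Theorem 1** *Let $R\ge3$ and let $G$ be a set of changes of scale. The following are equivalent.*

*(a) Two members of $G$ do not commute.*

*(b) Every Pareto efficient, responsive SPR that satisfies Axioms 1 and 2 follows $W_{\rm sum}$, $W_{\min}$ or $W_{\max}$.*

*When these hold, the only such SPR that is continuous is the ranking by $W_{\rm sum}$.*

**Proof:** Assume (a). Responsiveness and Pareto efficiency give levels $s_0<t_0$ with $\{(r,t_0)\}\succeq r\{(1,s_0)\}$. For any $s<t$, some $g$ in the group generated by $G$ satisfies $s<g(s_0)<g(t_0)<t$. This yields the first of the relations

$$\{(r,t)\}\succ r\{(1,s)\},\qquad r\{(1,t)\}\succ\{(r,s)\}\qquad(s<t), \tag{7}$$

and the second is obtained in the same way.

Let $P^{\varepsilon}$ be the unicast outcome that replaces each session $(r,t)$ of $P$ by $r$ sessions at level $t+\varepsilon$. By (2) and (7), $P^{\varepsilon}\succ P\succ P^{-\varepsilon}$ for every $\varepsilon>0$. Let $W$ be the function supplied by Lemma 1. If $W(P)>W(Q)$, then $W(P^{-\varepsilon})>W(Q^{\varepsilon})$ for small $\varepsilon$, and so

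$$P\succ P^{-\varepsilon}\succ Q^{\varepsilon}\succ Q.$$

This proves (b).

Suppose that the SPR is also continuous. If it followed $W_{\min}$, letting $\varepsilon\to0$ in $\{\varepsilon,\varepsilon\}\succ\{0,1\}$ would contradict Pareto efficiency. The case of $W_{\max}$ is symmetric. So it follows $W_{\rm sum}$, and continuity makes it indifferent between equal sums.

Finally, assume that all members of $G$ commute. If they are all shifts, let $\psi(t)=-e^{-t}$. Otherwise one of them has a unique fixed point $c$, which the others must also fix, and we let $\psi(t)=(t-c)^3$. In both cases $\psi\circ g$ is a positive multiple of $\psi$ for each $g\in G$. For any positive $f$, the ranking by $\sum_i f(r_i)\psi(t_i)$ therefore satisfies both axioms and is Pareto efficient, responsive and continuous. If (b) held, the preceding paragraph would make it the ranking by $W_{\rm sum}$. This is false already for unicast outcomes, because $\psi$ is not affine. □

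The maps $t\mapsto1.8t+32$ and $t\mapsto t+273.15$ do not commute, which is the example in the introduction. For positive $f$ and $R\ge3$, we recover the theorem of [1]: an invariant ranking (1) must tie $\{(r,1)\}$ with $r\{(1,1)\}$, so $f(r)=rf(1)$.

## 5 A Local Classification of Invariant Preferences

Theorem 1 says nothing about ties, or about unresponsive preferences such as those that put the number of sessions first. We now treat both. Throughout this section, $G$ consists of all changes of scale.

### 5.1 Lists of Tests

A *test* compares two outcomes and either selects one or reports a tie. We use two kinds, with scaling functions that may take any real values.

- **Power test $(f,k)$:** For an integer $k\ge0$, select the outcome with the larger value of $\sum_i f(r_i)\,t_i^k$, where $t^0=1$.
- **Scan:** Fix scaling functions $f_1,\dots,f_d$ and a direction, upward or downward. Visit the levels occurring in either outcome in that direction. At level $t$, compare the values $\sum_{i:\,t_i=t}f_j(r_i)$ for $j=1,\dots,d$ in turn. At the first inequality, select the outcome with the larger value.

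For example, the upward scan with $f_1(r)=-r$ is the leximin order on receivers.

A finite *list* of tests ranks two outcomes by the first test that does not tie, and is indifferent if all tests tie. The list is *graded* if every power test $(f,k)$ with $k\ge1$ is preceded somewhere by $(f,k-1)$.

**Theorem 2** *For every $n$ there is an $R_0(n)$ such that the following holds for all $R\ge R_0(n)$. A relation on outcomes with $n$ receivers is induced by a measurable SPR for $R$ receivers, satisfying Axiom 2 and Axiom 1 for all changes of scale, if and only if it is given by a finite graded list of tests.*

The grading rule explains why linear weights are special. Formula (1) is the test $(f,1)$, which may be used only after $(f,0)$. That earlier test ignores the rates, and it always ties exactly when $f(r)=rf(1)$. Other weights are possible once $(f,0)$ has been consulted. For instance, a network may maximize total receiver utility, then minimize the number of sessions, and then minimize the sum of the session levels.

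The sufficiency of graded lists is easy to check. Extend the scaling functions by zero to sizes above $n$. A list compares additive quantities lexicographically, so it defines a measurable, separable SPR for any $R$. Scans are unaffected by a change of scale. If $(f,0),\dots,(f,k-1)$ all tie, the binomial theorem shows that $t\mapsto\alpha t+\beta$ multiplies the difference in $(f,k)$ by $\alpha^k$. Thus, in a graded list, every test up to and including the deciding one keeps its answer.

The rest of this section proves necessity. The idea is to apply Lemma 1 to a preference obtained from the given one by taking finite differences.

### 5.2 Digression: Signs on Formal Sums

Fix $n$. We use finite formal sums $\mu=\sum_t z^t\mu(t)$ with real exponents and coefficients in $\mathbb Q^n$. *Scalar* sums have coefficients in $\mathbb Q$, and they multiply other sums by the rule $z^sz^t=z^{s+t}$. An outcome whose sessions have size at most $n$ is identified with $\sum_i z^{t_i}e_{r_i}$, where $e_1,\dots,e_n$ is the standard basis. Put

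$$\delta_a=z^a-1,\qquad m_k(\mu)=\sum_t t^k\mu(t).$$

We call the $m_k(\mu)$ the *moments* of $\mu$. A shift is multiplication by $z^b$. Let $D$ be the operation of doubling all exponents. Then

$$m_k(z^b\mu)=\sum_{j\le k}\binom kj b^{k-j}m_j(\mu),\qquad m_k(D\mu)=2^km_k(\mu). \tag{8}$$

Let $V$ be the space of sums with $\sum_r r\,m_0(\mu)_r=0$.

The *height* of a sum is the largest of its number of terms and the absolute values of the numerators and denominators in its coefficients. Exponents do not affect height. *Bounded* means of height at most some function of $n$ alone. A *sign of range $h$* assigns a value in $\{-1,0,1\}$ to each element of $V$ of height at most $h$, so that

$$\sigma(q\mu)=\operatorname{sgn}(q)\,\sigma(\mu)\quad(q\in\mathbb Q),\qquad \sigma(\mu+\eta)=\max\{\sigma(\mu),\sigma(\eta)\}\quad\text{if }\sigma(\mu),\sigma(\eta)\ge0, \tag{9}$$

whenever all the elements involved are within range. Adding an element of sign 0 does not change a sign. A sign is *invariant* if shifts and $D$ preserve it. It is *Borel* if, for fixed coefficients, it is a Borel function of the exponents.

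Every element to which we apply a sign below is bounded, and so is every partial sum used to form it. In particular, we never multiply an element by an unbounded integer. Each lemma therefore holds once the range exceeds a function of $n$, and we assume this without further mention. This is the only requirement on $R_0(n)$.

The given SPR defines a sign $\sigma$. For $\mu\in V$, clear denominators to write $q\mu=P-Q$ with $q>0$, and let $\sigma(\mu)$ be $1$, $0$ or $-1$ according as $P$ is better than, tied with or worse than $Q$. By (2), $P\succeq Q$ and $P'\succeq Q'$ imply

$$P+P'\succeq Q+P'\succeq Q+Q',$$

strictly if either comparison is strict. So neither replication nor cancellation affects a comparison. Consequently $\sigma$ is well defined and satisfies (9) on any prescribed range, once $R$ is large enough in terms of that range and $n$. It is invariant and Borel. We write $\mu\le\eta$ if $\sigma(\eta-\mu)\ge0$, write $\mu<\eta$ if $\sigma(\eta-\mu)=1$, and let $|\mu|$ be whichever of $\pm\mu$ is nonnegative.

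Call a nonempty set $C$ *negligible* if it is closed under addition and if $|\eta|\le|\mu|$ with $\mu\in C$ implies $\eta\in C$. Let $\sigma_C$ be 0 on $C$ and equal to $\sigma$ elsewhere. This is again a sign. Indeed, multiplication by a bounded nonzero rational preserves membership in $C$ in both directions, and a positive element outside $C$ stays positive and outside $C$ when we add a nonnegative element or a member of $C$.

**Lemma 2** *If $s:(0,\infty)\to\{-1,0,1\}$ is Borel and each of its level sets is closed under addition, then $s$ is constant.*

**Proof:** Some level set $A$ has positive Lebesgue measure. By Steinhaus's theorem, $A+A$ contains an interval. Being closed under addition, $A$ then contains a half-line. For every $a>0$, we have $s(a)=s(Na)$ for all positive integers $N$, and $Na\in A$ for large $N$. □

Since $\delta_{a+b}=\delta_a+z^a\delta_b$, Lemma 2 shows that for every invariant Borel sign $\pi$,

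$$\pi(\delta_a\mu)\text{ is independent of }a>0. \tag{10}$$

Let $T=\{-n,\dots,n\}^n$.

**Lemma 3** *Let $\rho$ satisfy (9) on the bounded vectors of a subspace $F\subseteq\mathbb Q^n$. There are $f_1,\dots,f_d\in\mathbb R^n$ such that, for $e\in T\cap F$, $\rho(e)$ is the sign of the first nonzero $f_j\cdot e$, and is 0 if there is none.*

**Proof:** Start with $T'=T\cap F$. If $\rho$ vanishes on $T'$, stop. Otherwise choose $e_0\in T'$ with $\rho(e_0)=1$, and let $T^+=\{e\in T':\rho(e)\ge0\}$.

The vector $-e_0$ is not a nonnegative combination of $T^+$. If it were, the coefficients could be chosen rational, and bounded because there are only finitely many pairs $(e_0,T^+)$. This would contradict (9).

By Farkas's lemma, some $f$ is nonnegative on $T^+$ and positive at $e_0$. As $T'=-T'$, the sign of $f\cdot e$ equals $\rho(e)$ wherever it is nonzero on $T'$. Replace $T'$ by $T'\cap f^\perp$ and repeat. □

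### 5.3 Reduction to Moments

**Lemma 4** *Let $K=2n+1$, let $c_1,\dots,c_d\in T$ be a basis of $F\subseteq\mathbb Q^n$, and let $\pi$ be an invariant Borel sign with $\pi(\delta_1^Kc_i)=0$ for all $i$. For bounded $\mu\in V$ with coefficients in $F$, the value $\pi(\mu)$ depends only on $m_0(\mu),\dots,m_{K-1}(\mu)$.*

**Proof:** The difference of two such elements with the same moments has the form $\sum_i p_ic_i$, where the $p_i$ are bounded scalar sums whose moments below $K$ vanish. It suffices to show that $\pi(pc)=0$ for each such $p$ and each $c=c_i$.

For bounded scalar sums, write $p\equiv p'$ if $m_0(p-p')=0$ and $\pi((p-p')c)=0$. By (9) and shift invariance, these congruences may be added and multiplied by bounded scalar sums. By (10) and $\delta_{-a}=-z^{-a}\delta_a$, every product $\delta_{a_1}\cdots\delta_{a_K}$ is congruent to 0. Define

$$\ell(a)=\sum_{j=1}^{K-1}\frac{(-1)^{j-1}}{j}\,\delta_a^{\,j}.$$

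The formal identities for the logarithm and exponential, truncated below degree $K$, give

$$\ell(a+b)\equiv\ell(a)+\ell(b),\qquad z^a\equiv\sum_{j<K}\frac{\ell(a)^j}{j!}. \tag{11}$$

The error terms are fixed polynomials in $\delta_a$ and $\delta_b$, so their heights are bounded uniformly in $a$ and $b$.

Fix $a$ and put $\eta(b)=\ell(a)\ell(b)-\ell(ab)\ell(1)$. By (11), $\eta(b+b')\equiv\eta(b)+\eta(b')$. Lemma 2 therefore applies to $b\mapsto\pi(\eta(b)c)$. Since $\eta(1)=0$, we get $\eta(b)\equiv0$ for $b>0$, and by additivity for all $b$. Induction now gives $\ell(a)^j\equiv\ell(a^j)\ell(1)^{j-1}$ for $1\le j<K$.

After clearing denominators, we may assume that $p$ has integer coefficients. Substituting into (11) and using the additivity of $\ell$,

$$p\equiv m_0(p)+\sum_{j=1}^{K-1}\frac{\ell(m_j(p))\,\ell(1)^{j-1}}{j!}=0.$$

□

We will also need to prescribe moments. The map $p\mapsto\sum_t p(t)e^{ts}=\sum_k m_k(p)s^k/k!$ is a ring homomorphism, and it sends $\ell(a)$ to $as+O(s^K)$. Hence, for $1\le k<K$, the sum

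$$\ell(a)\,\ell(1)^{k-1}/k! \tag{12}$$

has $k$th moment $a$, and its other moments below $K$ vanish. Its height is bounded for all real $a$, and its exponents are affine functions of $a$.

### 5.4 Finding the Next Test

Let $S_0$ be the set of differences $P-Q$ of outcomes with $n$ receivers each. Its members have at most $2n$ terms, and their coefficients and zeroth moments lie in $T$. Let $S\subseteq S_0$ be closed under changes of scale, and suppose that $\sigma$ does not vanish identically on $S$. The set $S$ will consist of the comparisons left tied by earlier tests.

We regard a test as a function of $P-Q$ with values in $\{-1,0,1\}$. A test *leads on $S$* if:

- it is nonzero somewhere on $S$;
- it equals $\sigma$ wherever it is nonzero on $S$;
- in the case of a power test $(f,k)$, the tests $(f,j)$ with $j<k$ vanish on $S$.

Let $F$ be the rational span of the coefficients of the members of $S$, and let $L_k$ be the real span of $m_k(S)$. Varying $b$ in (8) shows that $L_0\subseteq L_1\subseteq\cdots$. By the invertibility of Vandermonde matrices, the coefficients of each $\mu\in S$ are real linear combinations of its first $2n$ moments. So $L_{2n}$ is the real span of $F$.

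Choose a basis $c_1,\dots,c_d$ of $F$ from these coefficients, and negate its members where necessary so that $\delta_1^{2n}c_i\ge0$. Put

$$w_i=\delta_1^{2n-1}c_i,\qquad w=\sum_i w_i,\qquad v=\delta_1w.$$

**Lemma 5** *Let $\pi$ be an invariant Borel sign that equals $\sigma$ wherever it is nonzero. Suppose that $\pi(\delta_1^2w_i)=0$ for all $i$, and that $\pi$ is nonzero at $v$ or at a member of $S$. Then a power test of degree at most $2n$ leads on $S$.*

**Proof:** Let $Y=L_1\times\cdots\times L_{2n}$. For a bounded vector $e$ in the rational span of $m_0(S)$ and for $y\in Y$, formula (12) provides a bounded element of $V$ with coefficients in $F$ and moments $(e,y)$. By Lemma 4, we may write $\pi(e,y)$ for its sign. The members of $S$ and the element $v$ have moments of this form. Shifts and $D^{\pm1}$ preserve the form, because the $L_k$ are nested.

Call $e$ *dominant* if $\pi(e,\cdot)$ is a nonzero constant. Let $\rho(e)$ be that constant, and let $\rho(e)=0$ otherwise. Thus $\rho(e)\ge0$ exactly when $\pi(e,y)\ge0$ for some $y$, and $\rho(e)=1$ exactly when $\pi(e,y)=1$ for all $y$. These descriptions and their negatives show that $\rho$ satisfies (9). If some member of $m_0(S)$ is dominant, apply Lemma 3 and let $f$ be the first of its forms that does not vanish on $m_0(S)$. Then $(f,0)$ leads.

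Suppose now that no member of $m_0(S)$ is dominant. The function $\pi(0,\cdot)$ is not identically zero. Otherwise each $\pi(e,\cdot)$ would be constant, and $\pi$ would vanish on $S$ and at $v$.

By Lemma 2, $\pi(0,\cdot)$ is constant on each open ray. So $\{y:\pi(0,y)\ge0\}$ is a convex cone properly contained in the finite-dimensional space $Y$. Some nonzero linear form $\phi$ is nonnegative on this cone, and then $\phi(y)>0$ implies $\pi(0,y)=1$.

Let $e\in m_0(S)$, and choose $y'$ with $\pi(e,y')\ge0$. Applying $D^{-1}$ repeatedly preserves $e$ and makes $y'$ as small as we wish. If $\phi(y)>0$, we may thus arrange that $\phi(y-y')>0$, which gives $\pi(e,y)=1$. The negative case is symmetric. Hence

$$\pi(e,y)=\operatorname{sgn}\phi(y)\quad\text{whenever }\phi(y)\ne0. \tag{13}$$

Write $\phi(y)=\sum_k f_k\cdot y_k$. If two summands were nonzero forms, we could choose $y$ so that doubling reverses the sign of $\phi$, contrary to (13). So $\phi(y)=f\cdot y_k$ for a single $k$. This form is nonzero on $L_k$, and hence on $m_k(S)$.

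It remains to check the lower moments. For $\mu\in S$, a shift by $b$ changes $f\cdot m_k(\mu)$ by

$$\Delta=\sum_{j<k}\binom kj b^{k-j}\,f\cdot m_j(\mu).$$

If $\Delta\ne0$, keep the lower moments and choose $y_k\in L_k$ with $f\cdot y_k=-\Delta/2$. The shift then reverses the sign in (13), which is impossible. So $\Delta=0$ for all $b$, and $f\cdot m_j(\mu)=0$ for $j<k$. □

**Lemma 6** *A scan, or a power test of degree at most $2n$, leads on $S$.*

**Proof:** If $\sigma(v)=0$, then every $\delta_1w_i$ has sign 0, and so does every $\delta_1^2w_i$. Lemma 5 applies with $\pi=\sigma$. Assume from now on that $v>0$.

Let $w'$ be any of $w,w_1,\dots,w_d$ with $\delta_1w'>0$. Rank triples of levels by

$$\{s_1,s_2,s_3\}\succeq'\{t_1,t_2,t_3\}\iff\sum_{j=1}^3(z^{s_j}-z^{t_j})\,w'\ge0. \tag{14}$$

This relation is complete, transitive, separable and invariant under shifts. It is Pareto efficient by (10). It is invariant under doubling, because $Dw'=(1+z)^{2n-1}w'$ and multiplication by $1+z$ preserves $\sigma$. By Lemma 1, it follows one of the functions (3). We distinguish cases according to the function obtained for $w'=w$.

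*Case 1: $W_{\rm sum}$.* Here

$$z^b\delta_aw+z^{b'}\delta_{a'}w<z^{b''}\delta_{a''}w\quad\text{whenever }a+a'<a''. \tag{15}$$

Let $C$ be the set of $\mu$ with $|\mu|\le\delta_aw$ for all $a>0$. By (15), $C$ is negligible and shift invariant. Rational values of $a$ suffice in its definition, so $\sigma_C$ is Borel. The element $D(\delta_aw)=(1+z)^{2n-1}\delta_{2a}w$ is at least $\delta_{2a}w$. By (15), it is below any given $\delta_{a'}w$, $a'>0$, when $a$ is small. Hence $\mu\in C$ exactly when $D\mu\in C$, and $\sigma_C$ is invariant.

We claim that $\delta_1^2w_i\in C$. This is clear if $\delta_1w_i$ has sign 0. Otherwise consider (14) for $w_i$. Take $b=2$ if it follows $W_{\max}$, and $b=-1$ if it follows either of the other functions. For all $a>0$,

$$|\delta_1^2w_i|<z^b\delta_aw_i\le z^b\delta_aw<\delta_{2a}w.$$

The first inequality compares $\{b+a,1,1\}$ with $\{b,0,2\}$, and $\{b+a,0,2\}$ with $\{b,1,1\}$. The second follows from (10) and the third from (15). This proves the claim. As $v\notin C$, Lemma 5 applies with $\pi=\sigma_C$.

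*Case 2: $W_{\min}$.* Here $0<2z^{b'}v<z^bv$ whenever $b<b'$. Define

$$\nu(\mu)=\sup\{b:|\mu|\le z^bv\}\in[-\infty,\infty].$$

Then $\nu$ is nonincreasing in $|\mu|$, and

$$\nu(v)=0,\qquad \nu(z^b\mu)=\nu(\mu)+b,\qquad \nu(\mu\pm\eta)\ge\min\{\nu(\mu),\nu(\eta)\}.$$

If $\nu(\eta)>\nu(\mu)$, it follows that $\mu+\eta$ has the same sign and the same value of $\nu$ as $\mu$. In particular,

$$\text{if }\nu(\mu)\text{ is finite, multiplication by }1\pm z\text{ preserves }\sigma(\mu)\text{ and }\nu(\mu). \tag{16}$$

Thus $D(z^bv)=z^{2b}(1+z)^{2n}v$ has $\nu=2b$. Comparing $|\mu|$ with $z^bv$ for $b$ on either side of $\nu(\mu)$ and applying $D$, we obtain $\nu(D\mu)=2\nu(\mu)$.

The set $C=\{\mu:\nu(\mu)>-\infty\}$ is negligible, and $\sigma_C$ is invariant and Borel. Since $0\le\delta_1w_i\le v$, it contains every $\delta_1w_i$, and hence every $\delta_1^2w_i$. If $S\not\subseteq C$, Lemma 5 applies with $\pi=\sigma_C$.

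Suppose then that $S\subseteq C$. For bounded $e\in F$, put $\hat e=(1-z)^{2n}e$. This is a bounded rational combination of the $\delta_1w_i$, so $\nu(\hat e)\ge0$. Also $D\hat e=(1+z)^{2n}\hat e$. If $\nu(\hat e)$ is finite, (16) gives $2\nu(\hat e)=\nu(\hat e)$. Therefore $\nu(\hat e)$ is $0$ or $\infty$.

Set $\rho(e)=\sigma(\hat e)$ in the first case and $\rho(e)=0$ in the second. The set $\{\nu=\infty\}$ is negligible, so $\rho$ satisfies (9). Lemma 3 represents $\rho$ on $T\cap F$ by scaling functions. We show that the upward scan with these functions leads on $S$.

Since $\nu(v)=0$, some $\rho(c_i)$ is nonzero, so the scan is nonzero somewhere on $S$. Let $\mu\in S$, and suppose that $t_0$ is the least exponent with $\rho(\mu(t_0))\ne0$. In

$$(1-z)^{2n}\mu=\sum_t z^t\,\widehat{\mu(t)},$$

the term at $t_0$ has $\nu=t_0$, and every other term has larger $\nu$. The sum therefore has sign $\rho(\mu(t_0))$ and finite $\nu$. This rules out $\nu(\mu)=\infty$, and $S\subseteq C$ rules out $\nu(\mu)=-\infty$. By (16), $\sigma(\mu)=\rho(\mu(t_0))$, as required.

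*Case 3: $W_{\max}$.* Negate all exponents, transporting both $\sigma$ and $S$. This sends $w$ to $-z^{1-2n}w$ and puts us in Case 2. Negating back replaces $(f,k)$ by $((-1)^kf,k)$ and an upward scan by a downward one. □

**Proof of Theorem 2:** Sufficiency was shown in Section 5.1. For necessity, begin with $S=S_0$ and an empty list. While $\sigma$ is nonzero somewhere on $S$, take a leading test from Lemma 6. If it is a scan, append it. If it is $(f,k)$, append $(f,0),\dots,(f,k)$, of which all but the last vanish on $S$. Then replace $S$ by the subset on which the leading test ties.

The list remains graded, so the new $S$ is closed under changes of scale. A leading power test of degree $k$ lowers $\dim L_k$. A leading scan lowers $\dim L_{2n}$, because the remaining coefficients lie in the common kernel of its scaling functions. So there are at most $n(2n+1)$ rounds. Every round uses the original sign $\sigma$, with height bounds independent of $S$, so one value $R_0(n)$ serves for all rounds. At the end, the list agrees with $\sigma$ on $S_0$. □

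## 6 Consequences for Unicast Fairness

The authors of [1] ask whether some definition of multicast utility shares bandwidth equally with unicast traffic. Theorem 1 answers this question for all preferences that satisfy its hypotheses.

Consider a network with positive link capacities and fixed sessions, having at most $R$ receivers in all. Let $u'(x)=x^{-\gamma}$ with $\gamma\ge1$. The case $\gamma=2$ is the model of TCP used in [1]. A feasible vector of positive rates is *optimal* if its outcome is weakly preferred to that of every other such vector.

Suppose that a multicast session has $r$ receivers and rate $x_m$, and that each of its source-to-receiver paths also carries a unicast session. Let these have rates $x_1,\dots,x_r$, and put $\theta=x_m/\min_i x_i$. Equal sharing means $\theta=1$.

**Corollary 1** *Let $R\ge3$, and let a Pareto efficient, responsive, separable SPR be invariant under two changes of scale that do not commute. Then one of the following holds.*

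*(i) In every network, the unique optimum maximizes $\sum_s r_su(x_s)$. In every topology $1\le\theta\le r^{1/\gamma}$, and both bounds are attained whenever $2r\le R$.*

*(ii) In every network, the unique optimum is the max-min fair allocation, and $\theta=1$.*

*(iii) Two unicast sessions sharing one link have no optimal allocation.*

**Proof:** If the SPR follows $W_{\rm sum}$, the unique maximizer of that strictly concave objective is the unique optimum. Let $\lambda^m$ be the total link price of the multicast tree, and $\lambda^i$ that of path $i$. The Kuhn–Tucker conditions give $rx_m^{-\gamma}=\lambda^m$ and $x_i^{-\gamma}=\lambda^i$, so

$$\theta^\gamma=\frac{r\max_i\lambda^i}{\lambda^m}.$$

The tree is the union of the paths, so $\max_i\lambda^i\le\lambda^m\le r\max_i\lambda^i$. This is the calculation made in [1] for a restricted topology. For attainment, take one shared link followed by $r$ leaf links of equal capacity. If only the shared link is saturated, then $\theta=r^{1/\gamma}$. If only the leaf links are saturated, then $\theta=1$.

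Suppose that the SPR follows $W_{\min}$. Let $x$ be max-min fair and let $y\ne x$ be feasible. By definition, if $y_s>x_s$, then $y_{s'}<x_{s'}\le x_s$ for some $s'$. After cancelling the sessions whose rates agree, $x$ therefore has the larger minimum, and it is strictly preferred. Under $x$, each session has a bottleneck link on which no session is faster [15]. The multicast session's bottleneck gives $x_m\ge\min_i x_i$, and the bottleneck of each unicast path gives $x_i\ge x_m$.

If the SPR follows $W_{\max}$, moving bandwidth to the weakly faster of two sessions is always a strict improvement, which gives (iii). □

Thus any such preference that allocates unicast rates according to the TCP model has worst-case ratio exactly $\sqrt r$, for $2r\le R$. Within this class, equal sharing requires max-min fairness.

## 7 Conclusion

We have shown that receiver-oriented utility can be derived without assuming a weighted sum and with very little invariance. For at least three receivers, a separable, Pareto efficient and responsive preference that survives two noncommuting changes of scale follows the total, minimum or maximum receiver utility. For separable, measurable preferences with full invariance, graded lists describe exactly how changes affecting $n$ receivers can be ranked, once the population is large in terms of $n$.

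Several questions remain. We have not estimated $R_0(n)$, and the appendix shows that it cannot always equal $n$. Our classification therefore does not cover ties among changes that involve most of the receivers. Like [1], we also give all receivers in a session the same utility level, and it would be useful to remove this restriction.

## A The Role of the Assumptions

Every relation below is Pareto efficient and invariant under all changes of scale.

**Separability.** Ranking by the average session level, $\sum_i t_i/\sum_i1$, is continuous and responsive. For $R\ge3$ it follows none of the functions (3).

**Responsiveness.** Preferring fewer sessions, and then the larger value of $\sum_i t_i$, is separable. It follows none of the functions (3).

**Three receivers.** For $R=2$, ranking by $2W_{\min}+W_{\max}$ is separable and responsive, and it follows none of the functions (3).

**A large population in Theorem 2.** For $R=n=3$, rank by $W_{\rm sum}$ and break ties in favor of the smaller value of $W_{\max}-W_{\min}$. Of two distinct pairs of levels with equal sums, the inner pair gives the smaller range whatever the third level is. So this relation is separable. It ties $\{0,3,6\}$ with $\{1,1,7\}$, whose sums of squares differ. A graded list that does so can contain no scan, and no power test of degree at least 2, that gives nonzero weight to size 1. Such a list also ties $\{0,3,6\}$ with $\{3,3,3\}$, which our relation does not.

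**Measurability in Theorem 2.** Let $\xi$ be transcendental. With the axiom of choice, there is an additive map $\partial:\mathbb R\to\mathbb R$ with $\partial(st)=s\,\partial t+t\,\partial s$ and $\partial\xi=1$ [14]. For any $R$, rank outcomes lexicographically by

$$\sum_i r_it_i,\qquad\sum_i r_it_i^2,\qquad\sum_i r_i(\partial t_i)^2.$$

This relation is separable. It is invariant because

$$(\partial(\alpha t+\beta))^2=\alpha^2(\partial t)^2+\alpha\,\partial\alpha\,\partial(t^2)+2\alpha\,\partial\beta\,\partial t+(t\,\partial\alpha+\partial\beta)^2,$$

and, summed over receivers, the last three terms depend only on the number of receivers and the first two criteria.

The relation ties $\{3,1,1,1\}$ with $\{2,2,2,0\}$, whose sums of cubes differ. As above, a graded list that does so must tie all unicast outcomes of four receivers with equal sums and equal sums of squares. The outcomes $\{2\xi,\xi^2,1,0\}$ and $\{\xi,\xi,\xi^2+1,0\}$ are such a pair, but they differ by 2 in the third criterion.
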